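# A Short Proof of Differential Privacy for Graph Shift Operators under Gaussian Excitations

Claude

*Autonomous unpublished manuscript*

## Abstract

Campbell et al. state that Gaussian excitations of an invertible graph filter make its output differentially private (DP) with respect to the graph shift operator (GSO), at a level set by the spectra of the filter and of the noise covariance. Their proof sketch rests on the matrix formula for the Rényi divergence between two Gaussians. We give a complete proof without that formula: we bound one density from above and the other from below by spherical Gaussians, and complete one square. The constant printed in their theorem is incorrect, as a two-node network shows, so we prove the theorem with the constant repaired and the hypotheses unchanged. Separately, we compute the exact worst-case divergence, which recovers the printed statement at all parameter values where it is true.

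**Index Terms:** Graph Filters, Differential Privacy (DP), Rényi Divergence

## 1. Introduction

The response of a network to its inputs carries information about its edges, and system identification aims to extract that information. In graph signal processing the response is modeled as

$$y_t=H(S)u_t,\qquad t=1,\dots,T, \tag{1}$$

where $u_t\in\mathbb R^n$ is the excitation, $S$ is the GSO and $H(S)$ is a graph filter. In a power grid, for instance, $u_t$ collects the loads and $y_t$ the voltage angles. Campbell et al. [1] ask whether noise already added to protect $u_t$ also protects $S$. Their main result, Theorem 2 of [1], answers with an explicit $(\epsilon,\delta)$ guarantee for Gaussian noise.

Our goal is a simpler proof of that result. **With its printed constant the theorem is false, so it cannot be proved verbatim.** One exponent has the wrong sign, and the term involving the mean can be too small. Our Theorem 2 repairs both and keeps the same hypotheses and conclusions. Its whole proof consists of the two short arguments that open Section 3. Sections 3.2 and 4 justify the repair and are not used in that proof.

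### 1.1. Privacy from Gaussian Divergences

Katewa et al. [2] protect a network topology by adding noise to the measurements. When the noise enters at the input instead, the secret affects the covariance of the release as well as its mean. The usual tool in this situation is the closed form of the Gaussian Rényi divergence [3], whose determinants and quadratic form are then estimated. Miura et al. [4] proceed this way for synthetic data, Maciazek [5] for Gaussian process samples, and [1] for graph filters. Later work by Campbell et al. [6] turns to the AC power flow model. We know of no complete published proof or correction of the theorem in [1].

We reverse the order of these steps and estimate the densities before integrating. The ingredients are known. Comparison with a spherical Gaussian is a standard way to bound the initial divergence in log-concave sampling [7, 8]. The integral that remains is the one behind the divergence of two spherical Gaussians [9, Lemma 2], and the passage from Rényi divergence to DP is Mironov's [10, Proposition 3]. Our observation is that these suffice for the graph filter problem. We prove every step that we use.

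## 2. Problem Formulation

We use the model of [1]. Fix a family of GSOs of undirected graphs on $n$ vertices. Two members $S,S'$ are *adjacent* when their graphs differ in one edge and $\|S-S'\|\le\Delta_S$. Unmarked norms are Euclidean or spectral. Put $N:=Tn$ and $H_S:=I_T\otimes H(S)$. The released matrix is

$$\tilde Y=H(S)\tilde U,\qquad \operatorname{vec}(\tilde U)\sim\mathcal N(\operatorname{vec}(M),\Sigma),\qquad \Sigma\succ0. \tag{2}$$

We write $P,Q$ for the laws of $\operatorname{vec}(\tilde Y)$ under $S,S'$, and $p,q$ for their densities.

**Definition 1** ($(\epsilon,\delta)$-DP [11])**.** The release is $(\epsilon,\delta)$-DP with respect to $S$ if $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$ and every ordered adjacent pair.

**Definition 2.** For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|Q):=\frac1{\alpha-1}\ln\int p^\alpha q^{1-\alpha}$.

The hypotheses on the filter are that, for all $S$ and all adjacent $S'$,

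$$\sigma_{\min}(H(S))\ge\gamma>0,\qquad \|H(S)\|\le\Gamma,\qquad \|H(S)-H(S')\|\le\kappa\Delta_S. \tag{3}$$

The guarantee is expressed through

$$\omega:=\gamma^2\lambda_{\min}(\Sigma),\quad \Omega:=\Gamma^2\lambda_{\max}(\Sigma),\quad C_\alpha:=\frac\alpha\Omega-\frac{\alpha-1}\omega,\quad m:=\kappa\Delta_S\|M\|_F .$$

Here we read the unspecified norm of $M$ in [1] as the Frobenius norm. The printed theorem makes the two assertions of Theorem 2 below for the constant

$$D^{\rm pr}_\alpha:=\frac{N}{2(\alpha-1)}\ln\frac{\Omega^{\alpha-1}}{C_\alpha\,\omega^{-\alpha}}+\frac{\alpha(2\alpha-1)m^2}{2(\alpha-1)\omega^2}. \tag{4}$$

Its logarithm is defined only if $C_\alpha>0$, which we assume throughout. The repaired constant is

$$\bar D_\alpha:=\frac{N}{2(\alpha-1)}\ln\frac{\Omega^{\alpha-1}}{C_\alpha\,\omega^{\alpha}}+\frac{\alpha\, m^2}{2\,\omega\,\Omega\, C_\alpha}. \tag{5}$$

Unlike (4), it does not change when the signals are expressed in other units. The privacy condition, for $0<\delta\le1$, is

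$$\bar D_\alpha+\frac1{\alpha-1}\ln\frac1\delta\le\epsilon. \tag{6}$$

## 3. Analysis

We begin with general densities. Since $p^\alpha q^{1-\alpha}$ increases with $p$ and decreases with $q$, a one-sided bound on each is enough.

**Theorem 1.** *Let $p,q$ be probability densities on $\mathbb R^N$. Suppose that $\|\mu-\mu'\|\le m$ and that, for all $y$,*

$$p(y)\le\frac{e^{-\|y-\mu\|^2/(2\Omega)}}{(2\pi\omega)^{N/2}},\qquad q(y)\ge\frac{e^{-\|y-\mu'\|^2/(2\omega)}}{(2\pi\Omega)^{N/2}}. \tag{7}$$

*Then $D_\alpha(P\|Q)\le\bar D_\alpha$. If (6) holds, then $P[\ln(p/q)>\epsilon]\le\delta$, and $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$.*

*Proof.* For numbers $a>b>0$ and $\nu:=(a\mu-b\mu')/(a-b)$, completing the square gives

$$a\|y-\mu\|^2-b\|y-\mu'\|^2=(a-b)\|y-\nu\|^2-\frac{ab}{a-b}\|\mu-\mu'\|^2,$$

and hence

$$\int e^{-\frac a2\|y-\mu\|^2+\frac b2\|y-\mu'\|^2}dy=\Big(\frac{2\pi}{a-b}\Big)^{N/2}\exp\frac{ab\|\mu-\mu'\|^2}{2(a-b)}. \tag{8}$$

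Take $a=\alpha/\Omega$ and $b=(\alpha-1)/\omega$, so that $a-b=C_\alpha$. By (7) and (8),

$$\int p^\alpha q^{1-\alpha}\le\Big(\frac{\Omega^{\alpha-1}}{C_\alpha\omega^\alpha}\Big)^{N/2}\exp\frac{\alpha(\alpha-1)m^2}{2\omega\Omega C_\alpha}=e^{(\alpha-1)\bar D_\alpha}.$$

Markov's inequality and (6) now give

$$P[p>e^\epsilon q]\le e^{-(\alpha-1)\epsilon}\int p^\alpha q^{1-\alpha}\le\delta. \tag{9}$$

Outside this event $p\le e^\epsilon q$, so $P(E)\le e^\epsilon Q(E)+\delta$. ∎

The main theorem follows by inspecting the Gaussian density.

**Theorem 2** (Theorem 2 of [1], repaired)**.** *Under (2) and (3), every adjacent pair satisfies $D_\alpha(P\|Q)\le\bar D_\alpha$. If (6) holds, the release of $\tilde Y$ is $(\epsilon,\delta)$-DP with respect to $S$.*

*Proof.* The law $P$ is Gaussian with mean $\mu=\operatorname{vec}(H(S)M)$ and covariance $K=H_S\Sigma H_S^\top$. Since $\gamma\|x\|\le\|H_S^\top x\|\le\Gamma\|x\|$, the eigenvalues of $K$ lie in $[\omega,\Omega]$. Thus

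$$\omega^N\le\det K\le\Omega^N,\qquad \|x\|^2/\Omega\le x^\top K^{-1}x\le\|x\|^2/\omega .$$

The same holds for $Q=\mathcal N(\mu',K')$, and (7) follows. Also $\|\mu-\mu'\|=\|(H(S)-H(S'))M\|_F\le m$. Apply Theorem 1. ∎

For comparison, the route of [1] needs the Gaussian divergence formula. Put $d=\mu-\mu'$ and $B_\alpha=\alpha K^{-1}-(\alpha-1)K'^{-1}$. When $B_\alpha\succ0$, the formula reads [3], [4, Proposition 4.1]

$$D_\alpha(P\|Q)=\frac1{2(\alpha-1)}\ln\frac{(\det K')^{\alpha-1}}{\det B_\alpha\,(\det K)^\alpha}+\frac\alpha2\,d^\top\big(\alpha K'-(\alpha-1)K\big)^{-1}d. \tag{10}$$

(Corollary 1 of [1] misstates the second term.) Deriving (10) requires completing a square with noncommuting matrices and simplifying the resulting inverses. The sketch in [1] then forms $R=K^{1/2}K'^{-1}K^{1/2}$, bounds its spectrum, expresses $B_\alpha$ through it, and estimates the two terms separately.

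None of these steps occurs above, where $K$ and $K'$ never appear in the same expression. Yet bounding each matrix in (10) by its extreme eigenvalue gives exactly (5). The constant $C_\alpha$ also acquires a direct meaning: it is the decay rate of the integrand in (8).

### 3.1. Notes on Non-Gaussian Excitations

Gaussianity served only to establish (7), so the proof extends to noise for which no formula like (10) is available.

**Corollary 1.** *Let $\operatorname{vec}(\tilde U)$ have density $e^{-V}$, where $V\in C^2$ is minimized at $\operatorname{vec}(M)$ and $\Lambda^{-1}I\preceq\nabla^2V\preceq\lambda^{-1}I$ for some $0<\lambda\le\Lambda$. Then Theorem 2 holds with $\omega=\gamma^2\lambda$ and $\Omega=\Gamma^2\Lambda$.*

*Proof.* Up to a constant, $-\ln p(y)=V(H_S^{-1}y)$. This function is minimized at $\mu=H_S\operatorname{vec}(M)$, and its Hessian lies between $\Omega^{-1}I$ and $\omega^{-1}I$. By Taylor's theorem,

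$$p(\mu)e^{-\|y-\mu\|^2/(2\omega)}\le p(y)\le p(\mu)e^{-\|y-\mu\|^2/(2\Omega)}.$$

Integration gives $(2\pi\Omega)^{-N/2}\le p(\mu)\le(2\pi\omega)^{-N/2}$. The same holds for $q$, which yields (7), and $\|\mu-\mu'\|\le m$ as before. ∎

### 3.2. Notes on the Printed Constant

We now return to Gaussian noise and recover every valid case of the printed theorem. This calls for the exact worst case. Here, and only here, we use the relative covariance matrix, as [1] does. The reduction to an extreme eigenvalue resembles [4, Lemma 4.5].

**Theorem 3.** *Fix $n\ge2$, $T$, $\alpha$, $\omega$, $\Omega$ and $m$. Over all models satisfying (2) and (3) with these parameters, the maximum of $D_\alpha(P\|Q)$ is*

$$D^\star_\alpha:=\frac{N}{2(\alpha-1)}\ln\frac{\omega^{\alpha-1}}{C_\alpha\,\Omega^{\alpha}}+\frac{\alpha\, m^2}{2\,\omega\,\Omega\, C_\alpha}.$$

*Proof.* Let $r=\Omega/\omega$. Invertible affine maps preserve the divergence. Apply $y\mapsto K'^{-1/2}(y-\mu')$, followed by a rotation that diagonalizes $K'^{-1/2}KK'^{-1/2}$. Then $Q$ becomes standard normal and $P$ becomes $\bigotimes_i\mathcal N(d_i,\lambda_i)$, where $1/r\le\lambda_i\le r$ and $\sum_i d_i^2\le m^2/\omega$. Note that $\alpha-(\alpha-1)\lambda_i\ge\Omega C_\alpha>0$.

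Put $f(\lambda):=\alpha\lambda^{\alpha-1}-(\alpha-1)\lambda^\alpha$. Using (8) in each coordinate, with $a=\alpha/\lambda_i$ and $b=\alpha-1$, gives

$$D_\alpha(P\|Q)=\sum_{i=1}^N\left[-\frac{\ln f(\lambda_i)}{2(\alpha-1)}+\frac{\alpha d_i^2}{2(\alpha-(\alpha-1)\lambda_i)}\right].$$

The second terms sum to at most $\alpha m^2/(2\omega\Omega C_\alpha)$. For the first terms, differentiation shows that

$$1-f(e^s)=\alpha(\alpha-1)\int_0^s g(u)\,du,\qquad g(u):=e^{\alpha u}-e^{(\alpha-1)u}.$$

For $u\ge0$ we have $|g(-u)|=e^{-(2\alpha-1)u}g(u)\le g(u)$. On $|s|\le\ln r$ the integral is therefore largest at $s=\ln r$. Hence $f(\lambda_i)\ge f(r)=C_\alpha\Omega^\alpha/\omega^{\alpha-1}$, and $D_\alpha(P\|Q)\le D_\alpha^\star$.

Equality holds if $K=\Omega I$, $K'=\omega I$ and $\|\mu-\mu'\|=m$. To realize this, let the family consist of the adjacency matrices $S$ of the $n$-cycle and $S'$ of the $n$-vertex path. Their eigenvalues are $2\cos(2\pi k/n)$ for $0\le k\le n/2$, and $2\cos(\pi j/(n+1))$ for $1\le j\le n$. A common eigenvalue would force $n+1$ to divide $j$, so the spectra are disjoint. For $n=2$, use one edge and no edge, whose spectra are also disjoint.

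Interpolation now gives a polynomial filter with $H(S)=\sqrt\Omega\,I$ and $H(S')=-\sqrt\omega\,I$. Take $\Sigma=I$, $\kappa\Delta_S=\sqrt\Omega+\sqrt\omega$ and $\|M\|_F=m/(\kappa\Delta_S)$. ∎

**Corollary 2.** *Theorem 2 remains true with $D^\star_\alpha$ in place of $\bar D_\alpha$. The printed theorem holds for all models with given $(n,T,\alpha,\omega,\Omega,m)$ if and only if $D^{\rm pr}_\alpha\ge D^\star_\alpha$. For given $(\alpha,\omega,\Omega)$, it holds for all $n,T,m$ if and only if*

$$\omega\,\Omega^{2\alpha-1}\ge1\qquad\text{and}\qquad(\alpha-1)\,\omega\le(2\alpha-1)\,\Omega C_\alpha. \tag{11}$$

*Proof.* By Theorem 3, a constant bounds the divergence in all these models exactly when it is at least $D^\star_\alpha$. Step (9) turns any such bound into the DP assertion. The two conditions in (11) compare, respectively, the logarithms and the coefficients of $m^2$. They are thus sufficient, and taking $m=0$ and $m\to\infty$ shows that they are necessary. ∎

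## 4. Evaluation on a Two-Node Network

We finally show that each of the two errors in (4) breaks the DP conclusion itself, and not just the divergence bound. Let $n=2$, $T=1$ and $\alpha=2$, and take the Laplacians and filter

$$S=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad S'=0,\qquad H(S)=I+0.2\,S .$$

Then $\gamma=1$, $\Gamma=1.4$ and $\kappa\Delta_S=0.4$. Let $\Sigma=\sigma^2I$ and $M=tv$, where $t\ge0$ and $v=(1,-1)^\top/\sqrt2$. The spectral and Frobenius norms of $M$ agree, and $m=0.4t$. We have $C_2=1/(49\sigma^2)$, so

$$D_2^{\rm pr}=\ln(96.04\,\sigma^8)+\frac{3m^2}{\sigma^4},\qquad \bar D_2=\ln96.04+\frac{25m^2}{\sigma^2}.$$

The statistic $X=v^\top\tilde Y-t$ has law $\mathcal N(m,1.96\sigma^2)$ under $S$ and $\mathcal N(0,\sigma^2)$ under $S'$. Let $\bar\Phi$ denote the standard normal upper tail.

**The logarithmic term.** Take $m=0$ and $\sigma=0.1$. Then $D_2^{\rm pr}+\ln10^3<0$, so the printed theorem promises $(0.1,10^{-3})$-DP. But the event $E=\{X>\sigma\}$ has

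$$P(E)=\bar\Phi(1/1.4)>0.23,\qquad e^{0.1}Q(E)+10^{-3}=e^{0.1}\bar\Phi(1)+10^{-3}<0.18 .$$

**The mean term.** Take $\sigma=1$, so that $\omega=1$ and its exponents play no role. The event $E=\{X>50m\}$ has $P(E)=\bar\Phi(35m)$ and $Q(E)=\bar\Phi(50m)$. Set $\delta=P(E)/2$. If the release is $(D+\ln(1/\delta),\delta)$-DP, then $\delta^2\le e^DQ(E)$. Since $\ln\bar\Phi(x)\sim-x^2/2$, this forces

$$D\ge\ln\frac{\bar\Phi(35m)^2}{4\,\bar\Phi(50m)}=(25+o(1))\,m^2\qquad(m\to\infty).$$

The printed coefficient $3$ therefore fails for large $m$. The repaired coefficient $25$ is the smallest possible.

## 5. Conclusion

The privacy of the GSO under Gaussian excitations follows from two pointwise density bounds, one spherical Gaussian integral and Markov's inequality. This proves the main theorem of [1] under its original hypotheses, with a necessary repair of its constant. The same argument covers smooth, strongly log-concave noise. The repaired mean term is optimal, and Theorem 3 supplies the optimal logarithmic term of the divergence bound. Privacy levels computed from (4) should be recomputed from $\bar D_\alpha$ or $D^\star_\alpha$.
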